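# Exact Competitive Ratios for the Transactional Conflict Problem with Known Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *transactional conflict* problem of Alistarh, Haider, Kübler and Nadiradze, a system chooses how long to delay an abort of cost $B$ without knowing when the running transaction would commit. We study the expected competitive ratio of a single conflict, under the worst distribution of the remaining running time that has given moments.

For a known mean $\mu$, we determine the optimal ratio for every conflict size, under both the "requestor wins" and the "requestor aborts" policy. For two transactions under requestor wins it is $\min\{2,\,1+\mu/((4\ln2-1)B)\}$. The previous bound has $4\ln 2-2$ in place of $4\ln2-1$. It was stated to be optimal, but is optimal only among strategies that abort by the break-even time. The same correction improves the known bound for ski rental with a known mean.

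We also find the optimal ratio when one moment of any order $p>1$ is known, and when the mean is known and the delay has a hard deadline at or after the break-even time. Finally, when the first $d$ moments are known and lie in the interior of their feasible set, we characterize the optimal ratio by an explicit semi-infinite linear program in $d+1$ variables. An optimal strategy then follows an explicit density, interrupted by at most $d$ pauses.

## 1 Introduction

An online algorithm often has statistics about its input, even though the input itself is hidden. The *ski rental problem* [9, 10] is a standard setting in which to ask what such statistics are worth. One pays rent over a period of unknown length, and may end the payments at any time for a fixed price.

Alistarh, Haider, Kübler and Nadiradze [1] identified a decision of this kind in hardware transactional memory [7]. A running transaction, the *receiver*, holds data for which $k-1$ other transactions are waiting. The system grants it a *grace period*, and resolves the conflict by an abort if the receiver has not committed by then. Under *requestor aborts*, the waiting transactions are aborted, and the problem is ski rental. Under *requestor wins*, the receiver is aborted, so the work it did during the grace period is lost as well.

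The main results of [1] are randomized strategies for requestor wins when the mean $\mu$ of the receiver's remaining time is known. In this paper we improve these strategies, prove matching lower bounds, and extend the solution to any number of moments. As in those results, performance is the expected ratio between the online and offline costs of one conflict, under the worst distribution consistent with the available information.

**Contribution.** We prove four results. Each holds for every $k\ge2$ and for both policies.

- For a known mean, we give the optimal ratio and an optimal strategy in closed form (Section 4.1). For $k=2$ under requestor wins, the ratio drops from about $\min\{2,1+1.294\,\mu/B\}$ to about $\min\{2,1+0.564\,\mu/B\}$.
- For one known moment of real order $p>1$, we express the optimal ratio as an explicit maximum over a single variable (Section 4.3).
- When the first $d$ moments are known and lie in the interior of their feasible set, we characterize the optimal ratio and the shape of an optimal strategy (Section 5). This includes every positive mean together with every positive variance.
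- For a known mean and a hard deadline at or after the break-even time, we again obtain the optimal ratio in closed form (Section 6).

**Why Waiting Helps.** The strategies of [1] always abort by the *break-even time*, at which the accumulated waiting equals the abort cost. This loses nothing against an unrestricted adversary. With a known mean, however, the excess ratio of such a strategy stops growing at the break-even time, while the adversary keeps spending its budget on longer transactions. Never aborting has the opposite behavior: it is perfect up to the break-even time and deteriorates linearly afterwards. A suitable mixture of the two is better than either, and we show that nothing improves on it when the mean is useful at all.

**Extensions and Techniques.** Lagrange multipliers for $d$ moment constraints define a polynomial that bounds the ratio at each transaction length. The analysis in [1] requires this bound to be tight on a fixed interval and solves the resulting differential equation. We instead determine exactly which polynomials bound the ratio of some strategy. Among the strategies that respect a given bound, one aborts earliest, and it meets the bound with equality except during at most $d$ pauses. If no strategy respects the bound, we extend the earliest strategy as far in time as possible, and read an explicit adversary off its pauses.

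**Implications.** For two transactions and a small enough mean, the optimal strategy adds one coin flip to that of [1]. Since it sometimes waits until the receiver commits, its ratio is unbounded if the estimate of the mean is arbitrarily wrong. The deadline version has a bounded ratio on every input, and we compute the exact cost of the deadline.

## 2 Related Work

Ski rental originates in the work of Karlin, Manasse, Rudolph and Sleator [10], and the optimal randomized ratio $e/(e-1)$ is due to Karlin, Manasse, McGeoch and Owicki [9]. Khanafer, Kodialam and Puttaswamy [11] introduced the version in which the first or the second moment is known. Alistarh et al. [1] carried their method over to transactional conflicts. These two papers are the closest to ours, and we recall their bounds in Section 3.2. We know of no later improvement of those bounds.

The same performance measure has been studied with other information: the probability of a long season [13], and prediction intervals of known accuracy [16, 17]. Other recent work assumes a possibly inaccurate prediction of the entire distribution [5, 12]. Strategies that never buy with positive probability also arise in two-slope ski rental [14], for the different reason that buying does not remove the rent.

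Several of our ingredients have precedents. Bounding a payoff by a polynomial is the classical duality of moment problems [8]. The principle of buying as early as a target guarantee allows appears in Antoniadis et al. [2] and in Dinitz et al. [6], and our exchange argument is of the kind used in [6]. Carrasco et al. [3] describe optimal selling mechanisms under $d$ moment constraints through a monotone hull of a polynomial, and Section 5 is an analogue for conflict resolution. In our setting an early abort raises the cost of short transactions and lowers that of long ones, so the monotone hull appears inside a fixed-point equation. For limits on the value of moments in other decision problems, see [4].

## 3 Model and Preliminaries

### 3.1 Conflict and Cost Models

We use the costs of [1]. Let $D$ be the receiver's remaining time and $\Delta$ the grace period. If $D\le\Delta$, the conflict costs $(k-1)D$. Otherwise it costs $k\Delta+B$ under requestor wins, and $(k-1)(\Delta+B)$ under requestor aborts.

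We measure time in units of the break-even time $L$, and scale costs so that an immediate abort costs $1$. Put

- $L=B/(k-1)$ and $\beta=1/(k-1)$ for requestor wins;
- $L=B$ and $\beta=0$ for requestor aborts.

With $x=\Delta/L$, $y=D/L$ and $a=1+\beta$, both costs become

$$
c(x,y)=\begin{cases}y,& y\le x,\\ 1+ax,& y>x,\end{cases}
$$

and the offline optimum is $\min(y,1)$. Thus requestor aborts is ski rental for every $k$. (For requestor aborts with $k>2$, Theorem 3 of [1] divides by $\min((k-1)D,B)$. We divide by the offline optimum $(k-1)\min(D,B)$.)

A *strategy* is a random grace period $X\in[0,\infty]$, where $X=\infty$ means never aborting. Its cost and ratio at length $y$ are

$$
C(y)=\mathbb E\,c(X,y),\qquad R(y)=\frac{C(y)}{\min(y,1)}\ge1,
$$

with $R(0)=1$. Given some moments of $y$, the *competitive ratio* of the strategy is $\sup_\pi\int R\,d\pi$, taken over all distributions $\pi$ on $[0,\infty)$ with those moments. A mean $\mu$ of $D$ corresponds to the mean $m=\mu/L$ of $y$.

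Throughout, let $w(y)=(1+\beta y)^{1/\beta}$, read as $e^y$ when $\beta=0$, and let $g(y)=1/((1+\beta y)w(y))$. Then

$$
\int_0^y g=1-\frac1{w(y)},\qquad g'(y)=-\frac{a\,g(y)}{1+\beta y}.
$$

Integration by parts gives

$$
w(y)\int_0^y t\,g(t)\,dt=\begin{cases}\dfrac{w(y)-1-y}{1-\beta},&\beta<1,\\[2mm] (1+y)\ln(1+y)-y,&\beta=1.\end{cases}\tag{1}
$$

Our bounds use the constants

$$
\eta=w(1),\qquad \rho=\frac{\eta}{\eta-1},\qquad \kappa=1+2\eta\int_0^1 t\,g(t)\,dt .
$$

By (1), their values are as follows.

| Case | $\eta$ | $\kappa$ |
|---|---|---|
| Requestor wins, $k=2$ | $2$ | $4\ln2-1$ |
| Requestor wins, $k\ge3$ | $(k/(k-1))^{k-1}$ | $1+2(k-1)(\eta-2)/(k-2)$ |
| Requestor aborts | $e$ | $2e-3$ |

### 3.2 Background on the Constrained Problem

With no moment information, the optimal ratio is $\rho$ [1, 9]. With a known mean, the bound of [1, Theorem 5] for requestor wins with $k=2$ and the bound of [11] for ski rental both read

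$$
\min\Big\{\rho,\ 1+\frac m{\kappa-1}\Big\}.\tag{2}
$$

For $k\ge3$, the mean-dependent ratio in the proof of [1, Theorem 6] tends to $(\eta-2)/(\eta-1)<1$ as $\mu\to0$, so it cannot hold as printed. We show in Section 6 that, for every $k$, (2) is the best ratio among strategies with $X\le1$, which is the class considered there. We therefore take (2) as the baseline. Our proofs do not rely on these earlier results.

### 3.3 Cost Identities and Hard Distributions

We describe a strategy by $S(y)=\Pr[X\ge y]$. Every nonincreasing, left-continuous $S:[0,\infty)\to[0,1]$ with $S(0)=1$ describes a strategy. Define

$$
H(y)=1+a\int_0^yS=1+a\,\mathbb E\min(X,y),\qquad \ell_z(y)=H(z)-(1+az-y)S(z).
$$

To *stop a strategy at $z$* is to replace $X$ by $\infty$ whenever $X\ge z$.

**Lemma 1.** *Every strategy satisfies*

$$
C(y)=H(y)-(1+\beta y)S(y),\tag{3}
$$

$$
g(u)H(u)=\int_u^v C\,|g'|+g(v)H(v)\qquad(0\le u\le v).\tag{4}
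$$

*The strategy stopped at $z$ has cost $C(y)$ for $y\le z$ and $\ell_z(y)$ for $y\ge z$. Moreover,*

$$
C(y)\ge \ell_z(y)\ \text{ if } z\le y\le1+az,\qquad C(y)\ge H(z)\ \text{ if } y\ge1+az.\tag{5}
$$

*Proof.* We have $c(x,y)=1+a\min(x,y)-(1+\beta y)\mathbf 1[x\ge y]$, which gives (3). Hence $(gH)'=g'H+agS=g'C$ almost everywhere, which gives (4).

Stopping at $z$ does not affect lengths $y\le z$, so let $y\ge z$. An outcome $X<z$ contributes $1+aX$ to each of $C(y)$, $\ell_z(y)$ and $H(z)$. An outcome $X\ge z$ contributes $y$ to $\ell_z(y)$, contributes $1+az$ to $H(z)$, and contributes at least $\min(y,1+az)$ to $C(y)$. The remaining claims follow. $\square$

**Hard Distributions.** Call a distribution $\nu$ *hard* if $\int C\,d\nu\ge1$ for every strategy. Put $A(\nu)=\int\min(y,1)\,d\nu$, and let $\hat\nu$ have density $\min(y,1)/A(\nu)$ with respect to $\nu$. For hard $\nu$, every strategy satisfies

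$$
\int R\,d\hat\nu\ge \frac1{A(\nu)}.\tag{6}
$$

Let $\nu_z$ have density $|g'|$ on $(0,z)$ and an atom of mass $g(z)$ at $1+az$. It is hard by (4) and (5), since $g(0)H(0)=1$. If $U$ is continuous and piecewise continuously differentiable with $U(0)=0$, then

$$
\int U\,d\nu_z=\int_0^zU'g+g(z)\big(U(1+az)-U(z)\big).\tag{7}
$$

In particular, $A(\nu_z)=1-azg(z)$ for $z\le1$.

**Lemma 2.** *Let $p\ge1$ and $m>0$. Let $\nu$ have bounded support, and put $A=A(\nu)$ and $N=\int y^p\min(y,1)\,d\nu$. Given $\mathbb E y^p=m$, any strategy with $\int C\,d\nu\ge1$ has competitive ratio at least*

$$
1+(1-A)\min\{1/A,\ m/N\}.
$$

*Proof.* The strategy satisfies (6), and $\hat\nu$ has $p$-th moment $N/A$. If $m\le N/A$, the adversary uses $\hat\nu$ with probability $mA/N$, and $y=0$ otherwise. This forces ratio at least $1+(1-A)m/N$.

If $m>N/A$, the adversary uses $\hat\nu$ with probability $1-\varepsilon$, and otherwise a single length chosen so that the $p$-th moment is $m$. This forces ratio at least $(1-\varepsilon)/A$. Let $\varepsilon\to0$. $\square$

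**Tracking a Target Cost.** For $U$ as in (7), define

$$
S_U(y)=w(y)\Big(1-\int_0^yU'g\Big),\qquad\text{so that}\qquad (1+\beta y)S_U'=S_U-U'.\tag{8}
$$

Differentiating (3) shows that a strategy with $S=S_U$ on $[0,z]$ has $C=U$ on $[0,z]$. If $U'\ge1$ on $[0,1]$, the first formula in (8) gives $S_U\le1$ there. The second then shows that $S_U$ is nonincreasing on $[0,1]$.

**Lemma 3.** *Let $r(y)=\lambda_0+\lambda_1y^p$ with $\lambda_0\ge1$, $\lambda_1\ge0$ and $p\ge1$, and let $U(y)=\min(y,1)r(y)$. Suppose that $z\in(0,1]$ and $b=1+az$ satisfy*

$$
\int U\,d\nu_z=1,\qquad U(b)-U(z)=(b-z)\,r'(b).\tag{9}
$$

*Then $S(y)=S_U(\min(y,z))$ is a strategy with $R\le r$ and $\Pr[X=\infty]=r'(b)$.*

*Proof.* We have $U'\ge1$ on $[0,1]$, so $S$ is nonincreasing. Since $b-z=1+\beta z$, equations (7)–(9) give

$$
S_U(z)=w(z)g(z)\big(U(b)-U(z)\big)=r'(b)\ge0 .
$$

Hence $S$ is a strategy, and $C=U$ on $[0,z]$. After $z$, its cost is the line through $(z,U(z))$ with slope $r'(b)$. On $[z,1]$ this line is at most $U$, because $r'(b)=S(z)\le1\le U'$. By (9), the line is tangent to the convex function $r$ at $b$. So it is also at most $U=r$ on $[1,\infty)$. $\square$

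## 4 Analysis for a Single Moment

### 4.1 Known Mean

**Theorem 1.** *If the mean $m=\mu/L>0$ is known, the optimal competitive ratio is*

$$
\min\Big\{\rho,\ 1+\frac m\kappa\Big\}.
$$

*For $m\le\kappa/(\eta-1)$, it is attained by the strategy that never aborts with probability $1/\kappa$ and places its remaining mass on $[0,1]$ with density*

$$
f(x)=\begin{cases}\dfrac2\kappa\ln(1+x),&\beta=1,\\[2mm] \dfrac{2\,(w'(x)-1)}{\kappa\,(1-\beta)},&\beta<1.\end{cases}
$$

*For larger $m$, it is attained by the density $w'(x)/(\eta-1)$ on $[0,1]$.*

*Proof.* Consider $\nu_1$. By (7) and $ag(1)=1/\eta$,

$$
A(\nu_1)=1-\frac1\eta,\qquad \int y\min(y,1)\,d\nu_1=2\int_0^1t\,g(t)\,dt+\frac1\eta=\frac\kappa\eta .
$$

Lemma 2 with $p=1$ gives the lower bound.

For the upper bound, apply Lemma 3 with $p=1$ and $z=1$. The second condition in (9) holds because $U=r$ is affine on $[1,\infty)$. The first reads

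$$
\lambda_0(\eta-1)+\lambda_1\kappa=\eta .
$$

Both $(1,1/\kappa)$ and $(\rho,0)$ solve this equation. They give strategies with $R(y)\le1+y/\kappa$ and $R(y)\le\rho$, respectively. For $x\le1$, the distribution functions of these strategies are

$$
1-S_U(x)=\frac2\kappa\,w(x)\int_0^xt\,g(t)\,dt\qquad\text{and}\qquad 1-S_U(x)=\frac{w(x)-1}{\eta-1}.
$$

Differentiating, with the help of (1), gives the stated densities. $\square$

### 4.2 Discussion

**Competitive Ratio Comparison.** Theorem 1 is strictly better than (2) for $0<m<\kappa/(\eta-1)$, that is, whenever the mean helps at all. Each entry in the last two columns below is capped at $\rho$, and decimals are rounded.

| Case | $\rho$ | Baseline (2) | Optimal |
|---|---|---|---|
| Requestor wins, $k=2$ | $2$ | $1+1.294\,\mu/B$ | $1+0.564\,\mu/B$ |
| Requestor wins, $k=3$ | $9/5$ | $1+2\mu/B$ | $1+\mu/B$ |
| Requestor aborts (ski rental) | $e/(e-1)$ | $1+0.696\,\mu/B$ | $1+0.410\,\mu/B$ |

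For requestor wins with $k=2$, the mean is useful up to $\mu\approx1.773B$, whereas (2) gains nothing beyond $\mu\approx0.773B$.

**Relation to the Earlier Strategy.** For $k=2$, conditioning our first strategy on $X<\infty$ gives the density derived in [1], whose ratio at length $y$ is $1+\min(y,1)/(\kappa-1)$. Never aborting has ratio $\max(y,1)$. The upper bound can therefore also be checked directly:

$$
\Big(1-\frac1\kappa\Big)\Big(1+\frac{\min(y,1)}{\kappa-1}\Big)+\frac{\max(y,1)}\kappa=1+\frac y\kappa .
$$

### 4.3 Constrained Problem for Moments of Order $p>1$

For higher moments, the interval on which our strategy aborts depends on the value of the moment. For $0\le z\le1$, put

$$
A_z=1-azg(z),\qquad N_z=\int_0^zy^{p+1}|g'(y)|\,dy+g(z)(1+az)^p .
$$

**Theorem 2.** *Let $p>1$. If $\mathbb Ey^p=m>0$ is known, the optimal competitive ratio is*

$$
1+\max_{0\le z\le1}\,(1-A_z)\min\Big\{\frac1{A_z},\ \frac m{N_z}\Big\}.
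$$

*It is attained by a strategy of the form in Lemma 3.*

*Proof.* Lemma 2, applied to each $\nu_z$, gives the lower bound. It remains to find one $z$ whose lower bound is attained.

With $b=1+az$, put $q(z)=z^{p+1}-b^p+p(b-z)b^{p-1}$. Conditions (9) become

$$
\lambda_0A_z+\lambda_1N_z=1,\qquad \lambda_0(1-z)=\lambda_1q(z).
$$

The continuous function $h(z)=(1-A_z)q(z)-(1-z)N_z$ has $h(0)=-1$. It has $h(1)=q(1)/\eta>0$, by strict convexity of $y^p$. Let $z^*\in(0,1)$ be its largest zero.

For $z\in[z^*,1]$ we have $h(z)\ge0$ and $q(z)>0$, and the conditions are solved by

$$
(\lambda_0,\lambda_1)=\frac{(q(z),\ 1-z)}{q(z)A_z+(1-z)N_z}.
$$

Here $\lambda_1\ge0$, and $\lambda_0-1$ has the sign of $h(z)$. Lemma 3 thus gives a strategy with ratio at most $\lambda_0+\lambda_1m$. Write $M_z=N_z/A_z$.

- If $m\le M_{z^*}$, take $z=z^*$. Then $\lambda_0=1$, and the bound is $1+(1-A_z)m/N_z$.
- If $m\ge M_1$, take $z=1$. Then $\lambda_1=0$, and the bound is $1/A_1$.
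- Otherwise, continuity gives $z\in(z^*,1)$ with $M_z=m$. The bound is $(\lambda_0A_z+\lambda_1N_z)/A_z=1/A_z$.

In each case this equals the lower bound for the chosen $z$. $\square$

For example, for ski rental with a sufficiently small second moment $m$, the optimal ratio is

$$
1+m\max_{0\le z\le1}\frac{z}{6e^z-z^3-2z^2-4z-5}\approx1+0.238\,m .
$$

## 5 Analysis for Several Moments

Suppose now that $m_j=\mathbb Ey^j$ is known for $j=1,\dots,d$, and set $m_0=1$. The multipliers may have either sign, so tracking the target cost may call for a negative density. The strategy must then pause, and the adversary needs a richer family than the $\nu_z$.

### 5.1 Gap Distributions and the Optimal Ratio

A *gap distribution* with $n\ge0$ gaps is specified by real numbers

$$
0=z_0\le u_1<z_1\le u_2<\dots<z_n\le u_{n+1},\qquad z_i\le t_i\le1+au_i\ \ (1\le i\le n),\qquad b\ge1+au_{n+1}.
$$

Define

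$$
\theta_i=\frac{a(z_i-u_i)}{1+az_i-t_i}\in(0,1],\qquad \gamma_0=1,\qquad \gamma_i=\gamma_{i-1}(1-\theta_i)\frac{g(u_i)}{g(z_i)}.
$$

The distribution consists of

- the density $\gamma_i|g'|$ on $(z_i,u_{i+1})$, for $0\le i\le n$;
- an atom of mass $\gamma_{i-1}g(u_i)\theta_i$ at $t_i$, for $1\le i\le n$;
- an atom of mass $\gamma_ng(u_{n+1})$ at $b$.

The masses telescope to $1$. Let $\mathcal N_d$ be the family of gap distributions with at most $d$ gaps. Each member has at most $3d+2$ parameters.

**Theorem 3.** *Let $d\ge1$, and let $(m_1,\dots,m_d)$ lie in the interior of the set of moment vectors of distributions on $[0,\infty)$. The optimal competitive ratio is the minimum of $\sum_{j=0}^d\lambda_jm_j$ over the polynomials $r(y)=\sum_{j=0}^d\lambda_jy^j$ that satisfy*

$$
r\ge1\ \text{ on }[0,\infty),\qquad \int\min(y,1)\,r(y)\,d\nu\ge1\ \text{ for all }\nu\in\mathcal N_d.\tag{10}
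$$

*The minimum is attained. For a minimizer $r$ and $U(y)=\min(y,1)r(y)$, there is an optimal strategy with $R\le r$ and no atom in $[0,\infty)$. As long as $S(x)>0$, its density is*

$$
f(x)=\frac{U'(x)-S(x)}{1+\beta x},
$$

*except on at most $d$ bounded intervals, on which it is zero.*

The proof takes three lemmas. The first shows that the constraints (10) are necessary.

**Lemma 4.** *Every gap distribution $\nu$ is hard. Moreover, $\int C\,d\nu=1$ if $S$ is constant on each $[u_i,t_i]$ and $C(b)=H(u_{n+1})$.*

*Proof.* By (5), $C(t_i)\ge H(z_i)-(1+az_i-t_i)S(z_i)$. Since $S$ is nonincreasing,

$$
\theta_iC(t_i)+(1-\theta_i)H(z_i)\ge H(z_i)-a(z_i-u_i)S(z_i)\ge H(u_i).
$$

Both steps are equalities if $S$ is constant on $[u_i,t_i]$. Multiplying by $\gamma_{i-1}g(u_i)$ gives

$$
\gamma_{i-1}g(u_i)H(u_i)\le\gamma_{i-1}g(u_i)\theta_i\,C(t_i)+\gamma_ig(z_i)H(z_i).
$$

By (4), we also have

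$$
\gamma_ig(z_i)H(z_i)=\gamma_i\int_{z_i}^{u_{i+1}}C\,|g'|+\gamma_ig(u_{i+1})H(u_{i+1}).
$$

Start from $\gamma_0g(0)H(0)=1$ and apply these two relations alternately. Finish with $H(u_{n+1})\le C(b)$, which is (5). This proves both claims. $\square$

### 5.2 The Earliest Strategy

Fix a polynomial $r$ of degree at most $d$ with $r\ge1$ on $[0,\infty)$, and put $U(y)=\min(y,1)r(y)$. For $1\le T\le\infty$, let $\mathcal F_T(U)$ be the set of strategies with $C\le U$ on $[0,T]$. When $T=\infty$, we read $[0,T]$ as $[0,\infty)$.

**Lemma 5.** *If $\mathcal F_T(U)$ is nonempty, it contains a strategy whose function $S$ is pointwise smallest. This $S$ is continuous on $[0,T]$. The set*

$$
G=\{y\in[0,T]:\ S(y)>0,\ C(y)<U(y)\}
$$

*is a union of at most $d$ disjoint open intervals, called pauses. Each pause $(u,t)$ satisfies $t\le1+au$ and $C(t)=U(t)$, and $S$ is constant on $[u,t]$.*

*Proof.* **Existence.** By (3), the constraint $C(y)\le U(y)$ is equivalent to

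$$
S(y)\ge\psi(y):=\frac{H(y)-U(y)}{1+\beta y}.\tag{11}
$$

Lowering $S$ lowers $H$, and hence $\psi$. So the pointwise infimum $S$ of all members of $\mathcal F_T(U)$ satisfies (11). It is nonincreasing and has $S(0)=1$. For nonincreasing functions, left-continuity is the same as upper semicontinuity, which infima preserve. Hence $S$ is a strategy, and it is the smallest member.

**A fixed-point equation.** We claim that

$$
S(y)=\max\Big\{0,\ \sup_{y\le t\le T}\psi(t)\Big\}\qquad\text{for }y\in[0,T].\tag{12}
$$

Let $\tilde S$ be the right-hand side, extended by $0$ after $T$. By (11) and monotonicity, $\tilde S\le S$. The function $\tilde S$ is nonincreasing, and $\tilde S(0)\ge\psi(0)=1$. It is continuous on $[0,T]$ because $\psi$ is. So $\tilde S$ is a strategy, and its cost on $[0,T]$ is at most $H-(1+\beta y)\psi=U$. Minimality gives $\tilde S=S$.

By (12), $G=\{y\in[0,T]:S(y)>\max(0,\psi(y))\}$ is an open subset of $(0,T)$ on which $S$ is locally constant. So $S$ equals a constant $s>0$ on each component $(u,t)$. By continuity, $S=s$ at the finite endpoints as well. These endpoints are not in $G$, so $C=U$ at them.

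**Pauses are short.** Suppose that $t>1+au$, where possibly $t=\infty$. Choose $v>u$ with $1+av<t$. Modify the strategy as follows: whenever $X\ge v$, replace $X$ by $v$ with probability $\varepsilon$.

The cost is unchanged for $y\le v$. It does not increase for $y\ge1+av$, since there $c(x,y)\ge1+av=c(v,y)$ for all $x\ge v$. On the compact interval $[v,1+av]\subset G$ it increases by at most $\varepsilon(1+av)$, while $U-C$ has a positive minimum. For small $\varepsilon$, the new strategy therefore lies in $\mathcal F_T(U)$. Its function $S$ is smaller just after $v$, a contradiction.

**Counting pauses.** Call a point $y>0$ *negative* if $y=1$ or $U''(y)<0$. Call it *positive* if $y\ne1$ and $U''(y)>0$.

On a pause $(u,t)$, the cost $C$ coincides with the affine function $\ell_t$. The difference $U-\ell_t$ vanishes at both ends and is positive in between, so it is not convex. Hence every pause contains a negative point.

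If $t<T$, then (5) gives $\ell_t\le C\le U$ just after $t$. So $U-\ell_t$ has a local minimum at $t$. This forces $t\neq1$, because $U'$ jumps down by $r(1)>0$ at $1$. Near $t$, then, $U-\ell_t$ is a polynomial with a zero of order at least two at $t$, and it is positive just before $t$. It follows that all points just before $t$ are positive.

Thus $n$ pauses yield $2n-1$ increasing points that are alternately negative and positive. On $(0,1)$, $U''$ is a polynomial of degree at most $d-1$, so at most $d$ of these points lie there. On $(1,\infty)$ it has degree at most $d-2$, and vanishes if $d=1$, so at most $d-1$ of them lie there. Allowing for the point $1$, we get $2n-1\le2d$. Hence $n\le d$. $\square$

### 5.3 Achievable Polynomials

**Lemma 6.** *Let $r$ be a polynomial of degree at most $d$. Some strategy has $R\le r$ on $[0,\infty)$ if and only if $r$ satisfies (10).*

*Proof.* Necessity follows from $R\ge1$ and Lemma 4. For sufficiency, suppose that $r\ge1$ and that no strategy has $R\le r$. We construct a violated constraint.

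**The last feasible horizon.** The distributions on $[0,\infty]$ form a compact space under weak convergence. For each $y$, the function $c(\cdot,y)$ is bounded and lower semicontinuous. So any upper bound on $C(y)$ defines a closed set of strategies.

By compactness, there is an $\varepsilon>0$ such that no strategy has $R\le r+\varepsilon$. Put $U(y)=\min(y,1)(r(y)+\varepsilon)$. Never aborting belongs to $\mathcal F_1(U)$, so we may define

$$
T=\sup\{T'\ge1:\ \mathcal F_{T'}(U)\neq\emptyset\}.
$$

By compactness again, some strategy has $C\le U$ on $[0,T)$. Hence $T$ is finite. Since $C$ is left-continuous by (3), the set $\mathcal F_T(U)$ is nonempty. Let $S$ be its smallest member, as in Lemma 5.

**The obstruction at $T$.** Put $z=(T-1)/a$, so that $0\le z<T$. By (5), $H(z)\le C(T)\le U(T)$. We claim that

$$
H(z)=C(T)=U(T).\tag{13}
$$

Otherwise $H(z)<U(T)$. By continuity, there is a $v\in(z,T)$ with $H(v)<U(y)$ for all $y\in[T,1+av]$. Stop the strategy at $v$. Its cost is unchanged on $[0,v]$. On $[v,T]$ it is $\ell_v\le C\le U$, by (5). On $[T,1+av]$ it is $\ell_v\le H(v)<U$. Since $1+av>T$, this contradicts the definition of $T$.

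**The adversary.** Let $z^\circ=\min\{z,\ \inf\{y:S(y)=0\}\}$. Then $S>0$ on $[0,z^\circ)$, and $H(z^\circ)=H(z)$. Let $(u_1,t_1),\dots,(u_n,t_n)$ be the pauses that start before $z^\circ$, in increasing order. Set

$$
z_i=\min(t_i,z^\circ),\qquad u_{n+1}=z^\circ,\qquad b=T.
$$

By Lemma 5, these parameters define some $\nu\in\mathcal N_d$. By Lemma 5 and (13), the equality conditions of Lemma 4 hold, so $\int C\,d\nu=1$.

We have $C=U$ on each $(z_i,u_{i+1})$, since $S>0$ there and the interval meets no pause. We also have $C=U$ at each $t_i$ and at $b$. Hence $\int U\,d\nu=1$, and

$$
\int\min(y,1)\,r(y)\,d\nu=1-\varepsilon A(\nu)<1 .
$$

This violates (10). $\square$

*Proof of Theorem 3.* Let $V$ be the optimal ratio, and write $\mathbf m=(m_1,\dots,m_d)$. By Lemma 6, $V\le\sum_j\lambda_jm_j$ for every $r$ satisfying (10). We exhibit such an $r$ with equality.

Give each point mass the *score* $1$, and give $\hat\nu$ the score $1/A(\nu)$ for each $\nu\in\mathcal N_d$. Score a finite mixture of these distributions by the weighted average of the scores. By (6), every strategy has expected ratio at least the score against such a mixture. In particular, all scores are at most $\rho$.

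Let $K$ be the convex set of moment vectors of these mixtures. For $\mathbf m'\in K$, let $W(\mathbf m')$ be the supremum of the scores of mixtures with moments $\mathbf m'$. Then $W$ is bounded and concave. The moment vector of any distribution lies in the closed convex hull of the moment vectors of point masses. So $\mathbf m$ lies in the interior of $\overline K$, which is the interior of $K$. By the previous paragraph, $W(\mathbf m)\le V$.

A finite concave function has a supporting hyperplane at every interior point of its domain. So there are $\lambda_0,\dots,\lambda_d$ with

$$
\lambda_0+\sum_{j=1}^d\lambda_jm_j'\ge W(\mathbf m')\quad\text{for all }\mathbf m'\in K,
$$

and with equality at $\mathbf m$. Evaluating at point masses gives $r\ge1$. Evaluating at $\hat\nu$ gives $\int r\,d\hat\nu\ge1/A(\nu)$, which is the second condition in (10). Thus $r$ is feasible, and its objective value is $W(\mathbf m)\le V$.

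Finally, for any minimizer $r$, Lemma 6 shows that $\mathcal F_\infty(U)$ is nonempty. Its smallest member is optimal. By Lemma 5, it has continuous $S$ and at most $d$ pauses, all bounded. Outside the pauses, $C=U$ wherever $S>0$. There, differentiating (3) gives the stated density. $\square$

### 5.4 Mean and Variance

In part of the parameter range for $d=2$, a single gap gives a closed form. The upper bound below is Scarf's inequality [15]. The lower bound shows that no randomized strategy improves on it in this range.

**Corollary 1.** *Let $y$ have known mean $m\le1$ and known variance $\sigma^2>0$. Put $\delta=\sqrt{(1-m)^2+\sigma^2}$. If $\delta\le a/(1+a)$, the optimal ratio is $1+(\delta+m-1)/2$, and never aborting attains it.*

*Proof.* Never aborting has $R(y)=1+(|y-1|+y-1)/2$, and $\mathbb E|y-1|\le\delta$. This gives the upper bound.

For the lower bound, take one gap with $u_1=0$, $z_1=u_2=\delta/a$, $t_1=1-\delta$ and $b=1+\delta$. The hypothesis on $\delta$ says exactly that $z_1\le t_1$. The resulting $\nu$ is uniform on $\{1-\delta,1+\delta\}$. So $A(\nu)=1-\delta/2$, and $\hat\nu$ has mass $1/(2-\delta)$ at $1+\delta$.

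Let $q=(\delta+m-1)/(2\delta)\in[0,1/2]$. The adversary uses $\hat\nu$ with probability $q(2-\delta)$, and the length $1-\delta$ otherwise. This mixture has mass $q$ at $1+\delta$, so it has mean $m$ and $\mathbb E(y-1)^2=\delta^2$. By (6), it forces ratio at least $1+q\delta$. $\square$

For instance, take requestor wins with $k=2$ and $\mu=B$. The bound (2) is $2$, and Theorem 1 gives about $1.564$. If the standard deviation is also known to be $B/2$, the optimal ratio is $1.25$.

## 6 Competitive Ratio versus Progress

A system may need to guarantee that no requestor waits indefinitely. We model this by a deadline $\tau$, measured in break-even times, and require $X\le\tau$.

**Theorem 4.** *Let $1\le\tau<\infty$, and put $\kappa_\tau=\kappa-\eta/w(\tau)$. If the mean $m>0$ is known, the optimal competitive ratio among strategies with $X\le\tau$ is*

$$
\min\Big\{\rho,\ 1+\frac m{\kappa_\tau}\Big\}.
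$$

*The second term is guaranteed by a strategy with $R(y)=1+\min(y,\tau)/\kappa_\tau$ for every $y$.*

*Proof.* The $\rho$-competitive strategy of Theorem 1 has $X\le1$. For the second term, let $U(y)=\min(y,1)(1+\min(y,\tau)/\kappa_\tau)$. Note that

$$
2\int_0^1t\,g(t)\,dt+\int_1^\tau g=\frac{\kappa-1}\eta+\frac1\eta-\frac1{w(\tau)}=\frac{\kappa_\tau}\eta .\tag{14}
$$

Therefore $\int_0^\tau U'g=(1-1/\eta)+1/\eta=1$. The function $S_U$ is nonincreasing on $[0,1]$, since $U'\ge1$ there. On $[1,\tau]$, formula (8) gives

$$
S_U(y)=\frac1{\kappa_\tau}\Big(1-\frac{w(y)}{w(\tau)}\Big),
$$

which decreases to $0$. Extended by $0$, this is a strategy with $X\le\tau$. It has $C=U$ on $[0,\tau]$, and both functions are constant afterwards.

For the lower bound, a strategy with $X\le\tau$ has $C(y)=H(\tau)$ for every $y>\tau$. Let $\nu$ be $\nu_\tau$ with its atom moved to $\tau+\varepsilon$. Then $\int C\,d\nu=1$ by (4), and $A(\nu)=1-1/\eta$. As $\varepsilon\to0$, the integral $\int y\min(y,1)\,d\nu$ tends to the quantity in (14). Lemma 2 completes the proof. $\square$

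At $\tau=1$ we have $\kappa_\tau=\kappa-1$, which gives (2). As $\tau\to\infty$, the ratio tends to that of Theorem 1. For requestor wins with $k=2$, a deadline of $3B$ gives a ratio of at most $1+0.786\,\mu/B$, together with $R(y)<3.36$ at every length.

The same adversary applies to higher moments. For ski rental with $p=2$ and $\tau=1$, the quantity $N$ in Lemma 2 tends to $3\int_0^1y^2e^{-y}\,dy=3(2e-5)/e$. So, for small $m$, every strategy that buys by the break-even time has ratio at least $1+m/(3(2e-5))\approx1+0.764\,m$. The optimum in Theorem 2 is about $1+0.238\,m$.

## 7 Conclusion

Once moments of the remaining running time are known, it can pay to wait past the break-even time. We determined the resulting optimal ratios for the mean, for any single higher moment, and for the mean under a deadline at or after the break-even time. We also characterized the optimum for any interior vector of the first $d$ moments.

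Two questions remain. Theorem 3 is an exact characterization, but it gives no bound on the time needed to compute the multipliers as $d$ grows. In addition, all our guarantees concern the expected ratio of a single conflict. Throughput depends on a ratio of total costs, and it would be useful to know which statistics improve the global guarantee of [1].
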